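# Sharp Kernel Bounds on Continuous Treatment Effects: An Optimal Transport Formula, and Minimax Rates for Binary Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Balke and Pearl bounded discrete treatment effects by a linear program over response types. We give a counterpart for continuous treatments and outcomes. Each unit has its own response curve, the curves have bounded mean squared norm in a reproducing kernel Hilbert space, and selection into treatment is unrestricted.

For a valid instrument with finitely many values, the sharp identified set of the dose–response curve is determined by an optimal transport problem. Its cost is the data-fit term of a Gaussian process likelihood. Without an instrument, the set is an explicit ellipsoid.

Our main theorem concerns a binary instrument, a radial basis kernel, bounded densities on a bounded domain, and a norm budget that exceeds the least feasible one by a fixed margin. With $n$ observations per arm and a $d$-dimensional treatment, convex programming recovers the identified set at rate $n^{-1/2}$ for $d\le2$ and $n^{-2/(d+2)}$ for $d\ge3$, up to logarithmic factors. No estimator improves these exponents in general. The transport cost is singular, and the proof rests on a regularity estimate for its dual potentials.

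## 1 Introduction

Gaussian processes describe an unknown response function through a kernel. Zhang, Chen and Bareinboim (2026) proposed using them to evaluate continuous treatments under unobserved confounding. They divide the population into finitely many latent states, give each state a smooth response curve, and fit the mixture to observational data. Their aim is a continuous version of the canonical models of Balke and Pearl (1997).

Discrete canonical models are valuable because they give *sharp* bounds, which contain exactly the effects that the data and assumptions allow. The approximation theorem of Zhang, Chen and Bareinboim does not say what the sharp bounds under a kernel assumption are. Nor does it say whether they can be computed, or how much data they require. The following example shows what an answer must account for.

**Example 1.** An instrument sends every unit to dose $x_1$ or to dose $x_2$. In both arms the outcome is $\pm1$ with equal probability. Suppose the response curves satisfy $\mathbb E\|h\|^2\le B^2$ in the space of a kernel with $k(x,x)=1$ and $k(x_1,x_2)=q\in(0,1)$.

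A curve with equal signs at the two doses has squared norm at least $2/(1+q)$. Opposite signs require $2/(1-q)$. If $B^2=2/(1+q)$, every unit must have equal signs and follow the curve of least norm, so the average response is zero at every dose. Either arm alone leaves an interval of positive width at every $x$ with $|k(x,x_z)|<1$ (Corollary 3.3). The additional information comes from the cost of matching the arms. ∎

For discrete variables, canonical models give sharp bounds in arbitrary diagrams (Zhang, Tian and Bareinboim, 2022). With a continuous treatment, an unrestricted instrumental variable model does not even have testable implications (Gunsilius, 2021), so it is natural to restrict the response curves. Kim et al. (2018) and Zhang (2026) derive bounds from Lipschitz conditions on response and on selection. Galichon and Henry (2011) and Chesher and Rosen (2017) characterize identified sets in general models through couplings and random sets. Tan, Blanchet and Syrgkanis (2026) use optimal transport under a structural model of selection.

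The closest computational work treats instruments without monotonicity. Gunsilius (2019) approximates an infinite linear program by sampling paths. Kilbertus, Kusner and Silva (2020) and Padh et al. (2023) optimize parametrized distributions of response functions by nonconvex methods. Tan, Blanchet and Syrgkanis (2024) prove consistency of neural bounds for Lipschitz models. To our knowledge, no earlier method for this problem combines sharpness, a convex program of polynomial size, and an optimal statistical rate.

This paper makes three contributions.

1. For any finite instrument and any continuous kernel with unit diagonal, we express the sharp identified set through optimal transport (Theorem 3.2). Without an instrument the expression has a closed form.
2. For a binary instrument, the empirical bounds are second-order cone programs, attained by models with at most $2n$ latent states (Proposition 3.4). For radial basis kernels, bounded densities on a bounded domain, and a strictly feasible budget, they converge at the rates stated in the abstract (Theorem 4.1).
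3. We prove a lower bound with the same exponents (Theorem 4.2).

The rate theorem needs no smoothness of the densities, no completeness condition, and no lower bound on the strength of the instrument. All proofs are in Appendix A.

## 2 Bounding Treatment Effects with Smooth Response Curves

Let $\mathcal X=[0,1]^d$, and let $k$ be a continuous positive semidefinite kernel on $\mathcal X$ with $k(x,x)=1$. Its reproducing kernel Hilbert space is $H$, with norm $\|\cdot\|$. We write $k_x=k(x,\cdot)$, so that $h(x)=\langle h,k_x\rangle$ and $|h(x)|\le\|h\|$.

**Structural Causal Models.** An instrument $Z\in\{1,\dots,K\}$ is independent of a hidden variable $U$, and
$$X\leftarrow f_X(Z,U),\qquad Y\leftarrow h_U(X),\qquad h_U\in H .$$
The domain of $U$ and the measurable function $f_X$ are arbitrary. In particular, a unit may choose its dose after seeing its whole response curve. We observe the laws $P_z$ of $(X,Y)$ given $Z=z$. The case $K=1$ is confounded observation without an instrument.

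Only the joint law of $h=h_U$ and the potential doses $X_z=f_X(z,U)$ matters. We call this law a *population*. It is *compatible* with the data if $(X_z,h(X_z))\sim P_z$ for every $z$. Every population defines a structural model by taking $U=(h,X_1,\dots,X_K)$.

**Treatment Evaluation Problem.** The target is the dose–response curve $\theta(x)=\mathbb E[Y\mid \mathrm{do}(x)]$, that is, $\theta=\mathbb Eh$. Our assumption is the budget $\mathbb E\|h\|^2\le B^2$. Define
$$\mathcal E(\theta)=\inf\{\mathbb E\|h\|^2:\ \text{the population is compatible and }\mathbb Eh=\theta\},$$
with $\inf\emptyset=\infty$. We will see that finite infima are attained. The sharp identified set is therefore
$$\Theta_B=\{\theta\in H:\mathcal E(\theta)\le B^2\}.$$
If one bounds only the heterogeneity, $\mathbb E\|h-\theta\|^2\le\tau^2$, the sharp set is $\{\theta:\mathcal E(\theta)\le\tau^2+\|\theta\|^2\}$. The function $\mathcal E$ thus answers both questions for every budget.

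A norm budget is the usual worst-case counterpart of a Gaussian process prior. It differs from assuming that the curves are draws from that prior, since such draws typically lie outside $H$ (Kanagawa et al., 2018). The data bound $B$ only from below, so $B$ is a sensitivity parameter.

**Regularization.** For $\varepsilon\ge0$, give each unit an additional vector $e\in\mathbb R^K$, require $(X_z,h(X_z)+\varepsilon e_z)\sim P_z$, and charge the *energy* $\mathbb E(\|h\|^2+|e|^2)$. This defines $\mathcal E^\varepsilon$ and $\Theta_B^\varepsilon$. The target is always the case $\varepsilon=0$. Positive values are used only by the estimator.

## 3 Canonical Models from Optimal Transport

A unit contributes one point to each arm, but the data do not say which points belong together. Given a proposed match, the cheapest curve through the points is a Gaussian process posterior mean. This suggests the following cost.

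**Definition 3.1.** For points $p_z=(x_z,y_z)$ and a reference curve $\lambda\in H$, put $G=(k(x_z,x_{z'}))_{z,z'}$ and $r_z=y_z-\lambda(x_z)$. Define
$$c^\varepsilon_\lambda(p_1,\dots,p_K)=r^\top(G+\varepsilon^2I)^{-1}r,\qquad
W^\varepsilon(\lambda)=\inf_\pi\int c_\lambda^\varepsilon\,d\pi ,$$
where $\pi$ ranges over the couplings of $P_1,\dots,P_K$. For $\varepsilon=0$ the cost is the increasing limit as $\varepsilon\downarrow0$, which may be infinite. We write $W=W^0$.

This cost is the quadratic term in the log marginal likelihood of a Gaussian process with mean $\lambda$ and noise variance $\varepsilon^2$, up to a factor $-1/2$.

**Theorem 3.2 (Sharp identified set).** *For any $K$, any laws $P_1,\dots,P_K$ and any $\varepsilon\ge0$, the infimum defining $\mathcal E^\varepsilon(\theta)$ is attained whenever it is finite, and*
$$\mathcal E^\varepsilon(\theta)=\sup_{\lambda\in H}\big\{W^\varepsilon(\lambda)-\|\lambda\|^2+2\langle\lambda,\theta\rangle\big\}.\tag{1}$$
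*The set $\Theta_B^\varepsilon$ is convex and weakly compact. It is nonempty exactly when $W^\varepsilon(0)\le B^2$. If $W^\varepsilon(0)<B^2$, then for every $\ell\in H$,*
$$\max_{\theta\in\Theta^\varepsilon_B}\langle\ell,\theta\rangle=\inf_{s>0}\frac{B^2+s^2\|\ell\|^2-W^\varepsilon(s\ell)}{2s}.\tag{2}$$

Taking $\ell=\pm k_x$ gives the sharp bounds on $\theta(x)$. Taking $\ell=\pm(k_x-k_{x'})$ gives those on a treatment contrast.

**Corollary 3.3 (No instrument).** *Let $K=1$ and $\mathbb EY^2\le B^2$, and put $\Sigma=\mathbb E[k_X\otimes k_X]$. Then*
$$\Theta_B=\big\{\mathbb E[Yk_X]+(I-\Sigma)^{1/2}v:\ \|v\|^2\le B^2-\mathbb EY^2\big\}.$$
*The sharp bounds on $\theta(x)$ are*
$$\mathbb E[Yk(x,X)]\ \pm\ \sqrt{(B^2-\mathbb EY^2)\,\big(1-\mathbb E\,k(x,X)^2\big)} .\tag{3}$$

The center in (3) averages the Gaussian process posterior means obtained from *one observation at a time*. The second factor under the root averages the corresponding posterior variances. The formula is a population version of the optimal recovery bound of Golomb and Weinberger (1959). It involves three expectations and no propensity score.

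For empirical distributions, finitely many latent states give the bounds exactly.

**Proposition 3.4 (Finite canonical models).** *Let $K=2$, let each $P_z$ be the empirical law of $n$ points, and suppose $\Theta_B^\varepsilon\ne\emptyset$. Then $\max_{\theta\in\Theta^\varepsilon_B}\langle\ell,\theta\rangle$ is the value of a second-order cone program with $O(n^2)$ variables and constraints. It is attained by a population with at most $2n$ latent states.*

## 4 Estimating the Sharp Bounds

In this section $K=2$ and
$$k(x,x')=\omega+(1-\omega)\exp\!\big(-|x-x'|^2/(2\sigma^2)\big),\qquad 0\le\omega<1,\quad\sigma>0.\tag{4}$$
The choice $\omega=0$ is the radial basis kernel. Values of $\omega$ near one make differences in level between units cheap relative to differences in shape.

Let $\mathcal P(M)$ be the class of pairs $(P_1,P_2)$ supported on $\mathcal X\times[-M,M]$ with Lebesgue densities at most $M$. We observe $n$ independent points from each arm. Set
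$$\varepsilon_n=\begin{cases}n^{-1/2},&d=1,\\ n^{-1/(d+2)},&d\ge2,\end{cases}\qquad\qquad
\rho_n=\max\{n^{-1/2},\,n^{-2/(d+2)}\}.$$
Let $\widehat W$, $\widehat{\mathcal E}$ and $\widehat\Theta_B$ be the objects of Sections 2 and 3 for the empirical laws, with $\varepsilon=\varepsilon_n$.

### 4.1 Convergence of Finite Canonical Models

**Theorem 4.1 (Upper bound).** *Fix $d,M,B$ and a kernel (4). There is a constant $C$ such that, for all $n\ge C$ and all $(P_1,P_2)\in\mathcal P(M)$, with probability at least $1-1/n$,*
$$\sup_{\|\theta\|\le B}|\widehat{\mathcal E}(\theta)-\mathcal E(\theta)|\le\Delta_n:=C\rho_n(\log n)^{d+3}.$$
*If also $W(0)\le B^2-\eta$ with $\eta\ge\Delta_n$, then on the same event the Hausdorff distance between $\widehat\Theta_B$ and $\Theta_B$, in the norm of $H$, is at most $2B\Delta_n/\eta$.*

The second statement gives convergence of the bounds at all doses simultaneously. The first needs no margin. It shows that $\{\|\theta\|\le B:\widehat{\mathcal E}(\theta)\le B^2+\Delta_n\}$ covers $\Theta_B$ with probability at least $1-1/n$.

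Known rates for empirical transport with regular costs (Manole and Niles-Weed,  2024; Hundrieser, Staudt and Munk, 2024) do not give this theorem. For nearby doses our cost behaves like the squared slope $(r-r')^2/|x-x'|^2$, which is unbounded and discontinuous. Optimal couplings also need not avoid the singularity, as they do for repulsive costs (Buttazzo, Champion and De Pascale, 2018). When $P_1=P_2$, the diagonal coupling is optimal.

The key observation is that two nearby pairs, both short and steep, can lower their total cost by exchanging partners. Such pairs must therefore be sparse. Lemma A.2 turns this into a bound of order $L^{-d}$ on the volume where a dual potential has gradient above $L$. The bound is uniform in the regularization and holds for empirical marginals too.

### 4.2 Optimality

Write $\overline\theta(x_0)=\max_{\theta\in\Theta_B}\theta(x_0)$.

**Theorem 4.2 (Lower bound).** *Fix $d$, a kernel (4), a dose $x_0$, and $B^2=2$. There are $M,\eta,C>0$ such that, for all large $n$, every estimator $\widehat T$ satisfies*
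$$\sup\ \Pr\Big(|\widehat T-\overline\theta(x_0)|\ge\frac{\rho_n}{C(\log n)^4}\Big)\ge\frac14 ,$$
*where the supremum is over pairs in $\mathcal P(M)$ with $W(0)\le B^2-\eta$.*

Although the data have dimension $d+1$, the exponent involves $d+2$. Matching two points whose doses differ by $\delta$ and whose residuals differ by $\delta^2$ adds a cost of order $\delta^2$. The outcome axis therefore counts twice.

## 5 Conclusions

Under a kernel norm budget and a finite instrument, the continuous analogue of the Balke–Pearl program is an optimal transport problem. Without an instrument it has a closed form. With a binary instrument, and under the conditions of Theorem 4.1, finite canonical models estimate the sharp bounds at the optimal rate up to logarithms.

We prove no rate for three or more instrument values, and we do not determine the optimal logarithmic factors.

## References

- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
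- Buttazzo, G., Champion, T. and De Pascale, L. (2018). Continuity and estimates for multimarginal optimal transportation problems with singular costs. *Appl. Math. Optim.* 78.
- Chesher, A. and Rosen, A. (2017). Generalized instrumental variable models. *Econometrica* 85.
- Galichon, A. and Henry, M. (2011). Set identification in models with multiple equilibria. *Rev. Econ. Stud.* 78.
- Golomb, M. and Weinberger, H. (1959). Optimal approximation and error bounds. In *On Numerical Approximation*.
- Gunsilius, F. (2019). A path-sampling method to partially identify causal effects in instrumental variable models. arXiv:1910.09502.
- Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika* 108.
- Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.
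- Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.
- Kilbertus, N., Kusner, M. and Silva, R. (2020). A class of algorithms for general instrumental variable models. *NeurIPS*.
- Kim, W., Kwon, K., Kwon, S. and Lee, S. (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. *Quant. Econ.* 9.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.
- Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34.
- Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- Padh, K., Zeitler, J., Watson, D., Kusner, M., Silva, R. and Kilbertus, N. (2023). Stochastic causal programming for bounding treatment effects. *CLeaR*.
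- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Tan, J., Blanchet, J. and Syrgkanis, V. (2024). Consistency of neural causal partial identification. *NeurIPS*.
- Tan, J., Blanchet, J. and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.
- van der Vaart, A. and van Zanten, H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Zhang, J. (2026). Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.
- Zhang, J., Chen, J. and Bareinboim, E. (2026). Causal Gaussian processes for robust treatment effect evaluation with unobserved confounding. arXiv:2606.21809.
- Zhang, J., Tian, J. and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

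## A Proofs

### A.1 Sharpness

**Proof of Theorem 3.2.** The cost $c^\varepsilon_\lambda$ is the minimum of $\|h-\lambda\|^2+|e|^2$ subject to $h(x_z)+\varepsilon e_z=y_z$ for all $z$. When finite, it is attained at
$$h=\lambda+\sum_z\alpha_zk_{x_z},\qquad e=\varepsilon\alpha,\qquad\alpha=(G+\varepsilon^2I)^+r ,$$
which is a Borel function of the points. Every compatible population yields a coupling. Conversely, this formula turns every coupling of finite cost into a compatible population. Hence
$$\inf_\theta\{\mathcal E^\varepsilon(\theta)-2\langle\lambda,\theta\rangle\}=W^\varepsilon(\lambda)-\|\lambda\|^2.\tag{5}$$
Mixing populations shows that $\mathcal E^\varepsilon$ is convex, and Jensen's inequality gives $\mathcal E^\varepsilon(\theta)\ge\|\theta\|^2$.

Now take compatible populations, indexed by $i$, with bounded energies and with means converging weakly to $\theta$. Identify each curve with its coordinates in an orthonormal basis of $H$. Balls of $H$ are compact in $\mathbb R^{\mathbb N}$, so the joint laws of $(h,e,(X_z,Y_z)_z)$ are tight. By Skorokhod's theorem we may assume almost sure convergence along a subsequence.

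Fatou's lemma gives $\liminf_i\|h_i\|<\infty$ almost surely, and bounds the limiting energy by the lower limit of the energies. Along a further random subsequence, $h_i\to h$ weakly in $H$, while $k_{X_{z,i}}\to k_{X_z}$ in norm. Thus $Y_z=h(X_z)+\varepsilon e_z$ in the limit. Each coordinate of $h_i$ is bounded in $L^2$, so $\mathbb Eh=\theta$.

This proves attainment and weak lower semicontinuity. It follows that $\Theta_B^\varepsilon$ is weakly compact and that $\min_\theta\mathcal E^\varepsilon(\theta)=W^\varepsilon(0)$. Formula (1) follows from (5) by the Fenchel–Moreau theorem. If no population has finite energy, both sides are infinite.

If $W^\varepsilon(0)<B^2$, Slater's condition holds. Lagrange duality with multiplier $1/(2s)$, together with (5), gives (2). The multiplier zero may be omitted, because the dual function is closed, convex and finite at all positive multipliers. ∎

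**Proof of Corollary 3.3.** Here $W(\lambda)=\mathbb E(Y-\lambda(X))^2$. By (1),
$$\mathcal E(\theta)=\mathbb EY^2+\sup_\lambda\big\{2\langle\lambda,\theta-\mathbb E[Yk_X]\rangle-\|(I-\Sigma)^{1/2}\lambda\|^2\big\}.$$
The supremum is the least $\|v\|^2$ with $(I-\Sigma)^{1/2}v=\theta-\mathbb E[Yk_X]$. For (3), note that $\langle k_x,(I-\Sigma)k_x\rangle=1-\mathbb Ek(x,X)^2$. ∎

**Proof of Proposition 3.4.** Write the samples as $(x_i,y_i)$ and $(x'_j,y'_j)$, and let $\pi_{ij}$ be the mass of units assigned to the pair $(i,j)$. Replace $(h,e)$ by its conditional mean given the pair. Then project the curve onto $\operatorname{span}\{\ell,k_{x_i},k_{x'_j}\}$. Both steps preserve compatibility and the objective, and neither increases the energy.

Put $(v_{ij},w_{ij})=\pi_{ij}(h_{ij},e_{ij})$. We must maximize $\sum\langle\ell,v_{ij}\rangle$ over $\pi\ge0$ with row and column sums $1/n$, subject to
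$$v_{ij}(x_i)+\varepsilon w_{ij,1}=\pi_{ij}y_i,\qquad v_{ij}(x'_j)+\varepsilon w_{ij,2}=\pi_{ij}y'_j,$$
$$\|v_{ij}\|^2+|w_{ij}|^2\le\pi_{ij}t_{ij},\qquad t_{ij}\ge0,\qquad\sum t_{ij}\le B^2 .$$
Each $v_{ij}$ has at most three coordinates, so this is the claimed cone program.

Finally, fix the values $(h_{ij},e_{ij})$ of an optimal solution and reoptimize their weights. This is a linear program with at most $2n-1$ independent equalities and one budget inequality. An optimal vertex has at most $2n$ positive weights. ∎

### A.2 Regularity of the Transport Problem

**Conventions.** Fix $R>0$ and $\|\lambda\|\le R$. Until Lemma A.6, the letter $C$ denotes constants depending only on $d,k,M,R$.

We use the coordinates $p=(x,r)$ with $r=y-\lambda(x)$. The two arms become laws $\mu_1,\mu_2$ with densities at most $M$ on $\Omega_0=\mathcal X\times[-M-R,M+R]$. Let $\Omega$ be this box enlarged by $3$ on every side, with $k$ extended by (4).

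For $0<\varepsilon\le1/2$, diagonalizing $G$ gives
$$c(p,p')=S(p,p')+\frac{(r-r')^2}{T^2},\qquad S=\frac{(r+r')^2}{2(1+\varepsilon^2+k)},\qquad T^2=2(1+\varepsilon^2-k),\tag{6}$$
where $k=k(x,x')$. On $\Omega^2$, the function $S$ and its first two derivatives are bounded by $C$. Moreover,
$$T^2\asymp\varepsilon^2+|x-x'|^2,\qquad|\nabla_xT^2|\le CT,\qquad|\nabla_x^2T^2|\le C .$$
To a pair of points we attach
$$b=|r-r'|/T,\qquad g=b/T .$$
The second term of (6) equals $b^2$. Its $r$-derivative has modulus $2g$, its $x$-gradient is at most $Cbg$, and its $x$-Hessian is at most $Cg^2$. Moving $x$ by at most $\sqrt d\,\varepsilon$ changes $T$ by a bounded factor.

Choose $s_0>0$, depending only on $d$ and $M$, so that every ball of radius $2s_0$ has probability at most $1/8$ under the dose distribution of each arm. Call a law on $\Omega$ *spread* if its dose distribution gives mass less than $1/2$ to every closed ball of radius $s_0$.

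Take any two spread laws. Kantorovich duality (Villani, 2009, Theorem 5.10) supplies an optimal coupling and potentials
$$\varphi(p)=\min_{p'\in\Omega}\{c(p,p')-\psi(p')\},\qquad\psi(p')=\min_{p\in\Omega}\{c(p,p')-\varphi(p)\}$$
whose integrals sum to the optimal cost. The potentials are Lipschitz, with a constant that depends on $\varepsilon$.

Call $p'$ a *partner* of $p$ if $\varphi(p)+\psi(p')=c(p,p')$. Every point has a partner, and optimal couplings are concentrated on such pairs. Let $\bar g(p)$ be the largest value of $g$ among the partners of $p$. This function is upper semicontinuous. All statements below hold symmetrically for $\psi$.

**Lemma A.1.** *The potentials can be normalized so that $|\varphi|,|\psi|\le C$. Partners satisfy $b\le C$ and $g\le C/\varepsilon$.*

*Proof.* Normalize so that zero is a median of $\psi$ under the second law. Since that law is spread, each $p$ admits a point $p'$ with $\psi(p')\ge0$ and $|x-x'|>s_0$. Hence $\varphi(p)\le c(p,p')\le C$.

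Under an optimal coupling, $\varphi=c-\psi\ge0$ with probability at least $1/2$. The same argument then gives $\psi\le C$. The formulas for the potentials and $c\ge0$ give the lower bounds. For partners, $b^2\le c=\varphi+\psi\le C$, and $T\ge\varepsilon$. ∎

The next estimate is the main step.

**Lemma A.2 (Short steep pairs are sparse).** *For every $r$ and every $L>0$,*
$$\operatorname{vol}_d\{x:(x,r)\in\Omega,\ \bar g(x,r)\ge L\}\le CL^{-d}.$$

*Proof.* For each point of the set, choose a partner with $g\ge L$. Consider two such pairs $(p_i,p_i')$, with $p_i=(x_i,r)$ and $b_2\le2b_1$. Write $u=|x_1-x_2|$. We claim that, for a large constant $A$,
$$u\ge Ab_1/L\quad\Longrightarrow\quad u\ge b_1/C .\tag{7}$$

For $i=1,2$ we have $T_i\le2b_1/L$. By Lemma A.1,
$$|p_i-p_i'|\le CT_i\le Cb_1/L,\qquad|r-r_i'|=b_iT_i\le4b_1^2/L .$$
Suppose $u\ge Ab_1/L$ with $A$ large. Then $|x_1-x_2'|$ and $|x_2-x_1'|$ are at least $u/2$, and $|p_1'-p_2'|\le2u$.

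Exchange the partners. The singular terms of the two new pairs sum to at most
$$C\,\frac{(b_1^2/L)^2}{u^2}\le\frac{Cb_1^2}{A^2}\le\frac{b_1^2}2 .$$
The sum of the smooth terms changes by at most $C|p_1-p_2|\,|p_1'-p_2'|\le Cu^2$, because $S$ has bounded mixed derivatives. The exchange cannot lower the total cost, since $\varphi+\psi\le c$ everywhere, with equality for the original pairs. Therefore $b_1^2\le b_1^2/2+Cu^2$, which proves (7).

We now cover the set. Group its points into dyadic classes by the value of $b$, and process the classes in decreasing order. Within a class, repeatedly select a point $x_j$ that is not yet covered, and add the open ball of radius $Ab_j/L$ around it. Each class needs finitely many selections.

If $x_j$ is selected after $x_i$, then $b_j\le2b_i$, and (7) gives $|x_i-x_j|\ge b_i/C$. The open balls of radius $b_j/(3C)$ around the selected points are thus disjoint. They lie in a bounded region, so $\sum_jb_j^d\le C$. The covering balls have total volume at most $CL^{-d}\sum_jb_j^d$. ∎

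Integrating this tail bound up to $C/\varepsilon$, and then over $r$, gives
$$\int_\Omega\bar g\le C\log\frac1\varepsilon,\qquad
\int_\Omega\bar g^2\le\begin{cases}C/\varepsilon,&d=1,\\ C\log(1/\varepsilon),&d\ge2.\end{cases}\tag{8}$$

**Lemma A.3 (Regularization bias).** *For large $n$, $\ 0\le W(\lambda)-W^{\varepsilon_n}(\lambda)\le C\rho_n\log n$.*

*Proof.* By (6), halving $\varepsilon$ raises the cost of a pair by at most $C\varepsilon^2(1+g^2)$. Use the optimal coupling at $\varepsilon$ as a competitor at $\varepsilon/2$. Since $\mu_1$ has bounded density,
$$W^{\varepsilon/2}(\lambda)-W^\varepsilon(\lambda)\le C\varepsilon^2\int_\Omega(1+\bar g^2).$$
By (8), the sum over successive halvings is at most $C\varepsilon$ for $d=1$, and at most $C\varepsilon^2\log(1/\varepsilon)$ for $d\ge2$.

It remains to check that $W^\varepsilon\uparrow W$. Let $\pi$ be a weak limit of optimal couplings as $\varepsilon\downarrow0$. For each fixed $\varepsilon'>0$, continuity and monotonicity give $\int c^{\varepsilon'}d\pi\le\lim_\varepsilon W^\varepsilon$. Now let $\varepsilon'\downarrow0$ and use monotone convergence. ∎

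### A.3 The Upper Bound

Take $n$ large, and write $\varepsilon=\varepsilon_n$ and $\rho=\rho_n$. Thus $\rho=\varepsilon$ for $d=1$ and $\rho=\varepsilon^2$ for $d\ge2$. In both cases the box
$$Q=[-\varepsilon,\varepsilon]^d\times[-\rho,\rho]$$
has volume $2^{d+1}/n$.

Let $\kappa_0$ be a fixed smooth probability density on $[-1,1]^{d+1}$, even in each coordinate, rescaled to $Q$. Writing its argument as $(u,v)\in\mathbb R^d\times\mathbb R$, define
$$(\kappa,D)=\begin{cases}(\kappa_0,\ \nabla),&d=1,\\ \big(\kappa_0+\operatorname{div}_u(u\kappa_0),\ \ \partial_r-\Delta_x\big),&d\ge2.\end{cases}$$
Here $\kappa_0$ is smooth on all of $\mathbb R^{d+1}$ when extended by zero. The function $\kappa$ has integral one, is even in $u$, and satisfies $|\kappa|\le Cn$.

Fix a smooth cutoff $\chi$ that equals one on the $1$-enlargement of $\Omega_0$ and is supported in its $2$-enlargement.

**Lemma A.4 (Smoothing a potential).** *Let $\varphi$ be a normalized potential for two spread laws, and put $f=\chi\varphi$. There is a function $w\ge0$ on $\Omega$ such that*
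$$\varphi(q)\le(\kappa*f)(q)+C\rho n\int_{q+Q}w\qquad\text{for every }q\in\Omega_0,\tag{9}$$
$$\int_\Omega w+\|Df\|_{\mathrm{TV}}+\rho^{-1}\|\kappa*f-f\|_{L^1}\le C\log n.\tag{10}$$

*Proof.* If $p'$ is a partner of $p$, then
$$\varphi(q)-\varphi(p)\le c(q,p')-c(p,p')\qquad(q\in\Omega).\tag{11}$$
Hence $\nabla\varphi(p)=\nabla_pc(p,p')$ at interior points of differentiability. In particular, $|\nabla\varphi|\le C(1+\bar g)$ almost everywhere.

*Case $d=1$.* Take $w=1+\bar g$. Then (10) follows from (8) and the bound $\|\kappa*f-f\|_1\le C\varepsilon\|\nabla f\|_1$.

For (9), let $q=(x_q,r)$ and $p=(x,r)$ with $|x-x_q|\le\varepsilon$. Choose a partner of $p$. By (11),
$$\varphi(q)-\varphi(p)\le C\varepsilon(1+bg)\le C\varepsilon+C\min(\varepsilon g,b^2),$$
where we used $b\le C$ and $\varepsilon g\le b$.

Next, move the $r$-coordinate of $p$ toward that of its partner by $v=\min(\varepsilon,|r-r'|)$. The singular term drops by at least $gv=\min(\varepsilon g,b^2)$, while $S$ changes by at most $C\varepsilon$. By (11) again,
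$$\min(\varepsilon g,b^2)\le C\varepsilon+V(x),\qquad V(x):=\int_{r-\varepsilon}^{r+\varepsilon}|\partial_r\varphi(x,s)|\,ds .$$
It follows that $\varphi(q)\le\varphi(x,s)+C\varepsilon+CV(x)$ for every $(x,s)\in q+Q$. Averaging against $\kappa_0$ proves (9).

*Case $d\ge2$.* Take $w=1+\bar g^2$, whose integral is at most $C\log n$ by (8). Let $(u,v)\in Q$ and $p=q-(u,v)$.

Apply (11), moving first in $x$ and then in $r$. The first move has second-order remainder at most $C\varepsilon^2(1+g^2)$. The second raises the cost by at most $C(|v|+g|v|+v^2/T^2)\le C\varepsilon^2(1+g)$. Thus, for almost every $(u,v)$,
$$\varphi(q)\le\varphi(p)+u\cdot\nabla_x\varphi(p)+C\varepsilon^2w(p).$$
Average against $\kappa_0$ and integrate the gradient term by parts. This gives (9).

For a unit vector $a\in\mathbb R^d$ and $|s|\le\varepsilon$, inequality (11) also gives
$$\varphi(x+sa,r)+\varphi(x-sa,r)-2\varphi(x,r)\le Cs^2w(x,r).$$
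So $Cw-\partial_a^2\varphi$ is a nonnegative measure in the interior of $\Omega$. Test it against a nonnegative cutoff equal to one on the support of $\chi$. Since $|\varphi|\le C$, its mass on that support is at most $C\log n$. The product rule now gives
$$\|\partial_a^2f\|_{\mathrm{TV}}+\|\partial_rf\|_1\le C\log n,$$
uniformly in $a$. This bounds $Df$. Because $\kappa$ is even in $u$, Taylor's formula in $L^1$ also gives $\|\kappa*f-f\|_1\le C\varepsilon^2\log n$. ∎

**Lemma A.5 (Sampling error).** *Let $t=(\log n)^{d+2}$. For each fixed $\|\lambda\|\le R$, with probability at least $1-n^Ce^{-t}$,*
$$|\widehat W(\lambda)-W^\varepsilon(\lambda)|\le C\rho\,t\log n.$$

*Proof.* Let $\Gamma$ be a fundamental solution for $D$:
$$\Gamma(p)=\frac{p}{2\pi|p|^2}\quad(d=1),\qquad
\Gamma(x,r)=\frac{e^{-|x|^2/(4r)}}{(4\pi r)^{d/2}}\,\mathbf 1_{r>0}\quad(d\ge2).$$
For compactly supported $f$ we have $f=\Gamma*Df$, with a scalar product when $d=1$. Put $F=\kappa*\Gamma$. On the bounded set $\Omega-\Omega$,
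$$\|F\|_\infty\le Cn\rho,\qquad\|F\|_2^2\le Cn\rho^2\log n.\tag{12}$$
For $d=1$, this follows from $|F(p)|\le C/(\varepsilon+|p|)$. For $d\ge2$, it follows from $\int|F(x,r)|\,dx\le C$ and $|F(x,r)|\le C(\varepsilon^2+|r|)^{-d/2}$. In both cases $F$ has Lipschitz constant at most $n^C$.

Let $\mu$ be the law of either arm and $\widehat\mu$ its empirical law. With probability at least $1-n^Ce^{-t}$, the following hold in both arms.

- The law $\widehat\mu$ is spread. This follows from Hoeffding's inequality for finitely many balls of radius $2s_0$.
- Every translate of $Q$ contains at most $Ct$ sample points. This follows from Bernstein's inequality for a grid of boxes, each with bounded expected count.
- We have $\sup_{p\in\Omega}|\int F(q-p)\,(\widehat\mu-\mu)(dq)|\le C\rho t$. This follows from (12), the density bound, and Bernstein's inequality on a grid of polynomially many points $p$.

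On this event, Lemma A.4 gives, for every normalized potential of two spread laws,
$$\begin{aligned}\int\varphi\,d(\widehat\mu-\mu)&\le\int(F*Df)\,d(\widehat\mu-\mu)+M\|\kappa*f-f\|_1+C\rho t\int_\Omega w\\&\le C\rho t\log n.\end{aligned}$$
Apply this to the two optimal empirical potentials. They are feasible for the population dual problem, so $\widehat W-W^\varepsilon\le C\rho t\log n$.

Conversely, the optimal population potentials are fixed, bounded, and feasible for the empirical dual problem. Hoeffding's inequality gives $W^\varepsilon-\widehat W\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. ∎

The last lemma confines the supremum in (1) to a ball.

**Lemma A.6.** *There are $C_1<\infty$ and $\beta<1$, depending only on $d,k,M$, such that $\sqrt{W(\lambda)}\le C_1+\beta\|\lambda\|$ for all $\lambda\in H$.*

*Proof.* By Strassen (1965), the arms can be coupled with $|X_1-X_2|\ge s_0$ provided that
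$$P_1(X\in A)\le P_2(X\in A^*)\quad\text{for every closed }A,$$
where $A^*$ consists of the doses at distance at least $s_0$ from some point of $A$. This is clear if $A$ is empty or $A^*=\mathcal X$. Otherwise both $A$ and the complement of $A^*$ lie in balls of radius $s_0$. The left side is then at most $1/8$ and the right side at least $7/8$.

Use this coupling, and let $\Pi$ be the projection onto $\operatorname{span}\{k_{X_1},k_{X_2}\}$. The Gram matrix is uniformly invertible, so $\sqrt{c^0_\lambda}\le C_1+\|\Pi\lambda\|$.

Let $\Pi'$ be an independent copy of $\Pi$. With probability at least $1/2$, all four doses are $s_0$-separated. By strict positive definiteness and compactness, their Gram matrix is then bounded below. Consequently $\|\Pi\lambda\|\le C_2\|\Pi\lambda-\Pi'\lambda\|$, and hence
$$\|\lambda\|\le(1+C_2)\big(\|\lambda-\Pi\lambda\|+\|\lambda-\Pi'\lambda\|\big).$$
Taking expectations shows that $\mathbb E\|\lambda-\Pi\lambda\|^2$ is at least a fixed positive multiple of $\|\lambda\|^2$. Thus $\mathbb E\|\Pi\lambda\|^2\le\beta^2\|\lambda\|^2$ for some $\beta<1$. Minkowski's inequality completes the proof. ∎

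**Proof of Theorem 4.1.** Put $\Phi_\theta(\lambda)=W(\lambda)-\|\lambda\|^2+2\langle\lambda,\theta\rangle$, and define $\widehat\Phi_\theta$ likewise. Both functions are concave by (5), and both are nonnegative at zero. By Lemma A.6, we can choose $R$ so that $\Phi_\theta(\lambda)\le-1$ whenever $\|\lambda\|=R$ and $\|\theta\|\le B$.

The unit ball for a radial basis kernel on $[0,1]^d$ has sup-norm $\zeta$-nets of log-cardinality $O((\log(1/\zeta))^{d+1})$ (van der Vaart and van Zanten, 2009, Lemma 4.5). Adding constant functions preserves this bound.

Take an $n^{-3}$-net inside $\{\|\lambda\|\le R\}$. Passing to the nearest net point changes the regularized cost by at most $Cn^{-3}\varepsilon^{-2}\le Cn^{-2}$. A union bound in Lemma A.5, followed by Lemma A.3, gives
$$\sup_{\|\lambda\|\le R}|\widehat W(\lambda)-W(\lambda)|\le\Delta_n$$
with probability at least $1-1/n$.

For large $n$, both $\Phi_\theta$ and $\widehat\Phi_\theta$ are then negative on the sphere of radius $R$. By concavity, both suprema in (1) may be restricted to the ball. This proves the first claim.

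For the second, choose $\theta_0$ with $\mathcal E(\theta_0)\le B^2-\eta$. Put $s=\Delta_n/\eta$ and $\theta_s=(1-s)\theta+s\theta_0$.

- If $\theta\in\Theta_B$, convexity gives $\mathcal E(\theta_s)\le B^2-\Delta_n$. Hence $\theta_s\in\widehat\Theta_B$.
- If $\theta\in\widehat\Theta_B$, then $\|\theta\|\le B$ and $\mathcal E(\theta)\le B^2+\Delta_n$. Hence $\theta_s\in\Theta_B$.

In both cases $\|\theta_s-\theta\|\le2Bs$. ∎

### A.4 The Lower Bound

**Proof of Theorem 4.2.** Take $M=5^{d+1}$.

**Dimensions one and two.** If $P_1=P_2$, the identified set equals that of a single arm, since one may set $X_2=X_1$. Let $X$ be uniform, and let $Y$ be independent of $X$ with density $\frac12(1+s(3y^2-1))$ on $[-1,1]$.

Compare $s=0$ with $s=a/\sqrt n$. By (3), the two values of $\overline\theta(x_0)$ differ by at least a constant times $n^{-1/2}$. For small fixed $a$, the sample laws have total variation distance at most $1/2$. Le Cam's two-point argument proves the claim for $d\le2$.

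For $d\ge3$ we use moment matching, following Lepski, Nemirovski and Spokoiny (1999) and, for transport costs, Niles-Weed and Rigollet (2022).

**Construction.** Let $\delta=1/\lceil n^{1/(d+2)}\rceil$. Divide $\mathcal X\times[1,2]$ into $N=\delta^{-(d+2)}$ cells, with side $\delta$ in each dose coordinate and height $\delta^2$.

In each cell place two boxes whose sides are one fifth of those of the cell and which differ by a translation in the first dose coordinate. Position them so that any two distinct boxes are separated by at least $\delta/5$ in dose or $\delta^2/5$ in height.

Fix $\gamma\in[-1,1]^N$, and generate an observation as follows.

1. Choose a cell $j$ uniformly.
2. Choose one of its boxes, with probabilities $\frac12,\frac12$ in arm 1 and $\frac12\pm\gamma_j/4$ in arm 2.
3. Draw $(X,r)$ uniformly in the box, and put $\xi=\pm ar$ with an independent fair sign. The constant $a\in[\frac12,1]$ makes $\mathbb E\xi^2=1$, and depends on neither the arm nor $\gamma$.
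4. Put $Y=\ell(X)+\xi$, where $\ell=k_{x_0}$.

These laws belong to $\mathcal P(M)$. With $\bar\gamma=N^{-1}\sum_j|\gamma_j|$, we claim that
$$\delta^2\bar\gamma/C_0\ \le\ 1-\overline\theta(x_0)\ \le\ C_0\delta^2\bar\gamma\tag{13}$$
for a constant $C_0\ge1$ and all large $n$.

**The left inequality in (13).** For distinct doses, (6) with $\varepsilon=0$ gives
$$c^0_\ell-\frac{\xi^2+\xi'^2}2=\frac{1-k}{4(1+k)}(\xi+\xi')^2+\frac{1+k}{4(1-k)}(\xi-\xi')^2 .\tag{14}$$
At equal doses, this excess is zero if $\xi=\xi'$ and infinite otherwise.

For opposite signs the excess is at least $1/4$. For equal signs it is at least $|x-x'|^2/C$. It is also at least $|\xi^2-\xi'^2|/2$, by the inequality of arithmetic and geometric means. So the excess is at least $\delta^2/C$ whenever the two points come from different boxes.

Every coupling moves mass at least $\bar\gamma/4$ between boxes. Hence $W(\ell)\ge1+\delta^2\bar\gamma/C$. Every compatible population within the budget therefore satisfies
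$$2\theta(x_0)=\mathbb E\|h\|^2+1-\mathbb E\|h-\ell\|^2\le2-\delta^2\bar\gamma/C .$$

**The right inequality in (13).** Couple the arms by leaving their common mass in place and translating the rest to the other box of its cell, with $\xi$ unchanged. Let $h_0$ be the least-norm curve with value $\xi$ at the matched doses, and let $\Pi$ project onto the span of their kernel functions.

By (14), $\mathbb E\|h_0\|^2\le1+C\delta^2\bar\gamma$. Given the doses, $h_0$ has mean zero, because the sign of $\xi$ is fair. Consider two compatible populations.

- The curves $\ell+h_0$ have $\theta(x_0)=1$ and energy at most $2+C\delta^2\bar\gamma$.
- The curves $\Pi\ell+h_0$ have energy at most $1+C\delta^2+\mathbb E\|\Pi\ell\|^2$.

The unmoved mass dominates $P_1/2$, so
$$\mathbb E\|\Pi\ell\|^2\le1-\tfrac12\mathbb E_{P_1}[1-k(x_0,X)^2]\le1-2\eta$$
for a fixed $\eta>0$, by the density bound. For large $n$, the second population thus has energy at most $2-\eta$. This verifies the margin condition.

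Mixing the second population into the first with weight $C\delta^2\bar\gamma/\eta$ restores the budget. It changes $\theta(x_0)$ by $O(\delta^2\bar\gamma)$, which proves (13).

**Two priors.** Let $J=\lceil\log n\rceil$ and $A=C_0^2$. There are laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $J$ moments and with
$$\int|s|\,d\nu_1-A\int|s|\,d\nu_0\ge\frac1{2AJ^4}.\tag{15}$$
Indeed, by the minimax theorem, the maximum of the left side under the moment constraints equals
$$\inf_{\deg p\le J}\Big\{\max_s\big(|s|-p(s)\big)+\max_s\big(p(s)-A|s|\big)\Big\}.$$
Suppose a polynomial achieves a value $\zeta\le1$. After adding a constant, it satisfies $|s|-\zeta\le p(s)\le A|s|$. Then $|p|\le A$, and Markov's polynomial inequality gives $|p''|\le AJ^4$. For $s>0$,
$$2s-2\zeta\le p(s)+p(-s)-2p(0)\le AJ^4s^2 .$$
Taking $s=1/(AJ^4)$ gives $\zeta\ge1/(2AJ^4)$, which proves (15).

Draw the coordinates of $\gamma$ independently from $\nu_0$, or independently from $\nu_1$. In either case, $\bar\gamma$ is within $o(J^{-4})$ of its mean with probability tending to one. By (13) and (15), the values of $\overline\theta(x_0)$ under the two priors then lie in intervals separated by at least $\delta^2/(CJ^4)$.

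**Indistinguishability.** The sample from arm 1 and the cell counts in arm 2 have laws that do not depend on $\gamma$. Since $n\le N\le2^{d+2}n$, some count exceeds $J$ with probability at most $N/(J+1)!=o(1)$.

When no count exceeds $J$, the likelihood is a product of polynomials of degree at most $J$ in the separate coordinates $\gamma_j$. Its averages under the two priors are identical. The two mixture distributions therefore have total variation distance $o(1)$.

Under at least one prior, any estimator must err by half the separation with probability at least $1/2-o(1)$. Since $\delta^2\asymp n^{-2/(d+2)}$, the theorem follows. ∎
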